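# On the Provable Learning of Recurrent Neural Networks with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard generalization bounds for nonlinear recurrent neural networks (RNNs) trained by SGD concern shallow target functions, and they grow at least polynomially in the input length $L$. We study targets that are themselves nonlinear RNNs with unobserved states.

1. A randomly initialized leaky ReLU RNN, trained by SGD, agnostically learns every analytic RNN with bounded cell size, weight norms and gain, under every input distribution. Excess risk $\epsilon$ takes $(\log L)^{O(\log(1/\epsilon))}$ samples and steps, whatever the width, input dimension and time scales of the target. The class includes contractive GRUs with arbitrary gate biases. For exponentially stable targets the bound is $\mathrm{poly}(1/\epsilon)$, independent of $L$.
2. Every statistical query algorithm has complexity $(\log L)^{\Omega(\log(1/\epsilon))}$ on this class when $\epsilon\ge e^{-\sqrt{\log L}}$. So the two bounds agree up to the constant in the exponent.

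## 1 Introduction

An RNN reads a sequence $x=(X_1,\dots,X_L)$ one token at a time and keeps what it has seen in a hidden state. We want to know which functions it can learn from a random start, and how the cost grows with $L$. The following is known.

- *Classes of linear systems can be learned by gradient descent [13]. Symmetric linear systems can be predicted with $\mathrm{polylog}(L)$ features, however long their memory is [14].*
- *Wide ReLU RNNs learn sums $\sum_l\psi_l(\beta_l^TX_l)$ when the tokens are small [1].*
- *Wang, Shen, Hu and Cao [26] removed the smallness condition. They also treated $\psi(\beta^T[X_{l_1},\dots,X_{l_N}])$ for a few tokens or a short window, with complexity almost polynomial in $L$.*

Two gaps remain. First, these nonlinear targets contain no recurrence, so the results do not say whether an RNN can learn another RNN. Second, the bounds are at least polynomial in $L$. Gated architectures and long-term memory are left as future work in [26].

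We take the target to be a second RNN, the *teacher*:
$$u_0=0,\qquad u_l=u_{l-1}+\Lambda\,V(u_{l-1},X_l)\in\mathbb R^k,\qquad F(X_1,\dots,X_l)=\langle b,u_l\rangle. \tag{1}$$
Here $V$ is a nonlinear cell and $\Lambda$ is an invertible matrix of rates. Typically $\Lambda$ is diagonal, and a neuron of rate $1/T$ remembers for about $T$ steps. The learner never sees $u_l$. We ask two questions.

- Can SGD on an RNN learn (1) with no assumption on the data distribution?
- How does the cost depend on the length of the teacher's memory?

**Our Result.**

**Theorem 1 (Informal).** *Consider teachers with an analytic cell of bounded size and norm, bounded states, and gradients that stay bounded when summed over time. Let $T=\min(L,\|\Lambda^{-1}\|)$. SGD on a randomly initialized leaky ReLU RNN comes within $\epsilon$ of the risk of the best teacher after*
$$n=(2+\log T)^{O(\log(1/\epsilon))}$$
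*samples. Width $\mathrm{poly}(n)+d$ suffices, where $d$ is the token dimension. A lower bound of the same form holds for statistical query algorithms.*

**Contribution.**

- *We give a distribution-free guarantee for learning nonlinear RNNs with hidden states. To our knowledge, no $\mathrm{poly}(1/\epsilon)$-time guarantee was known for any algorithm, even for $u_l=\tanh(Wu_{l-1}+AX_l)$ with $\|W\|_2\le 1/2$ and $A,b$ of arbitrary fixed norm.*
- *At fixed accuracy, long memory costs a power of $\log L$, and we determine the order of that power.*
- *Technically, we show that bounded gain forces the teacher's linear response to be close to a signed mixture of moving averages. We also prove that the kernel of a finite, weight-tied RNN concentrates uniformly in the sequence length.*

**Notation.** Let $\mathcal X$ be the set of sequences of length at most $L$ with tokens in the Euclidean unit ball of $\mathbb R^d$. It includes the empty sequence $\emptyset$, at which all our functions vanish. We write $X(x)$ for the last token of $x$ and $x^{-j}$ for $x$ without its last $j$ tokens. The shift is $(Sf)(x)=f(x^{-1})$, so $S^L=0$.

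Fix $p\in\{2,\infty\}$. On the teacher's vectors and matrices, $\|\cdot\|$ is the $\ell_p$ norm and its operator norm, and $\|\cdot\|_*$ is the dual norm. For a function on $\mathcal X$, $\|f\|_\infty=\sup_x\|f(x)\|$. The ReLU is $\phi$, the logistic function is $\sigma$, and $\odot$ is the coordinatewise product. Constants $C,c>0$ may change between lines. They depend only on the parameters $D,B,\kappa$ defined next.

## 2 Preliminaries

### 2.1 Function Complexity

**Definition 1.** A *cell of size $D$ and norm $B$* is a map $V(u,X)$ computed from $u$ and a linear image $AX$, where $\|AX\|\le B\|X\|_2$, by at most $D$ of the following operations on vectors of any finite dimension:

- $(v,v')\mapsto M_1v+M_2v'$, with $\|M_1\|,\|M_2\|\le B$;
- $(v,v')\mapsto v\odot v'$;
- $v\mapsto(\psi_i(v_i))_i$, where each $\psi_i$ is holomorphic on $|\mathrm{Im}\,z|<1$ and real on $\mathbb R$, with $\psi_i(0)=0$ and $|\psi_i'(z)|\le Be^{|z|}$.

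Size counts vector operations, so it does not limit the width. For every real $t$, the functions
$$\tanh(z+t)-\tanh t,\qquad \sigma(z+t)-\sigma(t),\qquad \sigma(z+t)/\sigma(t)-1$$
are admissible with $B=4$. Gate biases can therefore be arbitrary. Other bounded biases can be supplied by a constant coordinate of the tokens.

**Definition 2.** The teacher (1) has *gain at most $\kappa$*, where $\kappa\geq1$, if two conditions hold along every input in $\mathcal X$. First, $\|u_l\|\le\kappa$. Second, for all disturbances $\omega_t\in\mathbb R^k$, the linearized recursion
$$e_0=0,\qquad e_l=e_{l-1}+\Lambda\big(\partial_uV(u_{l-1},X_l)\,e_{l-1}+\omega_l\big) \tag{2}$$
satisfies $\|e_l\|\le\kappa\max_{t\le l}\|\omega_t\|$.

By duality, the second condition says that the gradients of any unit readout with respect to the cell outputs have dual norms summing to at most $\kappa$.

### 2.2 Concept Class

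For $T\ge3$, let $\mathcal F_T=\mathcal F_T(D,B,\kappa)$ be the class of functions (1), of any width $k$, with a cell of size $D$ and norm $B$, gain at most $\kappa$, and
$$\|b\|_*\le B,\qquad \min(L,\|\Lambda^{-1}\|)\le T.$$
The last condition is empty when $T\ge L$.

**Example 2.1 (Stable RNNs).** Let $u_l=G(u_{l-1},X_l)$ for a cell $G$. Suppose that the states are bounded and that $\|\partial u_l/\partial u_j\|\le K\rho^{l-j}$ with $\rho<1$. Take $\Lambda=I$ and $V=G-u$. Then (2) has gain $K/(1-\rho)$, and $T=3$ works for every $L$. This covers tanh RNNs with $\|W\|_2\le\rho$, and exponentially stable LSTMs and GRUs.

**Example 2.2 (Many time scales).** Let $p=\infty$ and $V=\tanh(Wu+AX)-u$ with $\|W\|\le\rho<1$. Let $\Lambda$ be diagonal with arbitrary entries in $(0,1]$. States stay in $[-1,1]^k$, and
$$|e_{l,i}|\le(1-\Lambda_{ii})|e_{l-1,i}|+\Lambda_{ii}(\rho\|e_{l-1}\|+\|\omega_l\|).$$
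By induction the gain is at most $1/(1-\rho)$.

**Example 2.3 (GRU and MGU).** Let $p=\infty$ and
$$u_l=(1-z_l)\odot u_{l-1}+z_l\odot\tanh\big(W(r_l\odot u_{l-1})+AX_l\big).$$
Here $z_l=\sigma(W_zu_{l-1}+A_zX_l+c_z)$, the gate $r_l$ is defined likewise, and all matrices have norm at most $B$. Take $\Lambda=\mathrm{diag}(\sigma(c_z))$. The size and norm of the resulting cell are bounded independently of $c_z$ and $c_r$.

Suppose that $\rho=\|W\|(1+\|W_r\|/4)+2\|W_z\|<1$. Since $\Lambda_{ii}\le e^{B+1}z_{l,i}$,
$$|e_{l,i}|\le(1-z_{l,i})|e_{l-1,i}|+z_{l,i}\big(\rho\|e_{l-1}\|+e^{B+1}\|\omega_l\|\big).$$
The gain is at most $e^{B+1}/(1-\rho)$. The memory becomes arbitrarily long as $c_z\to-\infty$.

**Example 2.4 (No forgetting).** Let $p=\infty$, $\Lambda=I/L$ and $V=\tanh(Wu+AX)$, with any $\|W\|\le B$. The gain is at most $(1+B/L)^L\le e^B$.

### 2.3 Results on Positive Definite Functions

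For a positive definite kernel $K$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|_K$. For $\mathbb R^k$-valued $f$, put
$$\|f\|_K=\sup_{\|b\|_*\le1}\|\langle b,f\rangle\|_K.$$
This is the least operator norm of a linear map that sends the feature vector of each $x$ to $f(x)$. We use the following standard facts.

**Proposition 2.1.** *Sums and products of positive definite kernels are positive definite. If $K\succeq t^2K'$ with $t>0$, then $\|f\|_K\le\|f\|_{K'}/t$.*

**Proposition 2.2.** *Let $\|g\|_K\le R$. If the Gram matrix of $K$ on $x_1,\dots,x_n$ is $\preceq YY^T$, then $(g(x_t))_t=Yv$ for some $v$ with $\|v\|_2\le R$.*

**Proposition 2.3 ([6]).** *Let $(z,z')$ be a centered Gaussian pair with standard deviations $s,s'$ and covariance $\Sigma$. Then $\mathbb E\,\phi(z)\phi(z')=\frac12ss'\,\Gamma(\Sigma/ss')$, where*
$$\Gamma(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)/\pi .$$

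Since $\Gamma''(t)=1/(\pi\sqrt{1-t^2})$, all Taylor coefficients of $\Gamma$ are nonnegative. For $i\geq1$, the coefficient of $t^{2i}$ is at least $1/(8\pi i^3)$.

## 3 Main Results

The *student* is the leaky ReLU RNN
$$h_0=0,\qquad h_l=(1-\alpha)\odot h_{l-1}+\alpha\odot\phi(\mathbf Wh_{l-1}+\mathbf AX_l+\mathbf c)\in\mathbb R^m.$$
Its output is $f(x)=\langle \mathbf a,h(x)\rangle$, where $h(x)$ is the final state. Put
$$J=2+\log T,\qquad \gamma=(40J)^{-2}.$$
Let $\mathcal D$ be any distribution of pairs $(x,y)$ with $x\in\mathcal X$. Let the loss $\ell(\cdot,y)\ge0$ be convex and 1-Lipschitz, and write $L_{\mathcal D}(f)=\mathbb E\,\ell(f(x),y)$.

> **Algorithm 1: Training the student with SGD.**
>
> Draw independently $\mathbf W_{ij}\sim N(0,\gamma/m)$, $\mathbf A_{ij}\sim N(0,1)$, $\mathbf c_i\sim N(0,1)$, and $\log\alpha_i$ uniform on $[-\log T,0]$. Set $\mathbf a=0$.
>
> For $t=1,\dots,n$: let $f_t$ be the current network and draw $(x_t,y_t)\sim\mathcal D$. Take a gradient step of size $1/(m\sqrt n)$ on $\ell(f_t(x_t),y_t)$ in all of $\mathbf W,\mathbf A,\mathbf c,\mathbf a$.

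Gradients are computed by backpropagation, with any subgradient at a kink. At initialization, $\mathbf G=[\sqrt{m/\gamma}\,\mathbf W,\mathbf A,\mathbf c]$ is a standard Gaussian matrix. Let $\mathcal E$ be the event $\|\mathbf G\|_2\le4\sqrt m$. For $m>d$, Gaussian concentration gives $\mathbb P(\mathcal E)\ge1-e^{-m}$.

**Theorem 2.** *For all $D,B,\kappa$ there is $C$ such that the following holds for all $L$, $d$, $T\geq3$, $\mathcal D$ and $\epsilon\in(0,1/2]$. If*
$$n\ge(2+\log T)^{C\log(1/\epsilon)}\qquad\text{and}\qquad m\ge n^{100}+d,$$
*then Algorithm 1 satisfies*
$$\mathbb E\Big[\frac1n\sum_{t=1}^nL_{\mathcal D}(f_t)\ \Big|\ \mathcal E\Big]\le\inf_{F\in\mathcal F_T}L_{\mathcal D}(F)+\epsilon .$$

**Remark 3.1.** In Example 2.1 we take $T=3$, so $n=\mathrm{poly}(1/\epsilon)$ for every $L$. In the other examples $T=\max(L,3)$ always works. We have not optimized the exponent 100.

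**Remark 3.2.** Suppose that $y=\pm1$ and $yF(x)\ge1$ for some $F\in\mathcal F_T$, which is the margin setting of [26]. With the hinge loss, the expected 0–1 error is at most $\epsilon$. Sequence labeling is covered too, because $\mathcal D$ may return a random prefix and its label.

A statistical query (SQ) algorithm sees $\mathcal D$ only through expectations of $[-1,1]$-valued functions, each given up to a tolerance $\xi$ [17]. This model includes gradient descent on any architecture with bounded, approximate population gradients.

**Theorem 3.** *There are absolute constants $c,T_0>0$ such that the following holds for $L\ge T\ge T_0$ and $e^{-\sqrt{\log T}}\le\epsilon\le1/36$. Consider the teachers of Example 2.2 with $d=1$, $\rho=1/2$, $\|A\|,\|b\|_*\le1$ and rates at least $1/T$. There is an input distribution on which any SQ algorithm that learns these teachers from noiseless labels, to absolute loss $\epsilon$ with probability $1/2$, needs at least*
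$$\xi^2(\log T)^{c\log(1/\epsilon)}$$
*queries of tolerance $\xi$.*

## 4 Sketch Proof of the Main Theorem

Complete proofs are in the supplementary materials.

### 4.1 Calculation of the Kernel

Let $w_j(\alpha)=\alpha(1-\alpha)^j$, and let $\Phi_\alpha=\sum_jw_j(\alpha)S^j$ be the moving average of rate $\alpha$. We write $\mathbb E_\alpha$ for expectation over one log-uniform rate in $[1/T,1]$. By recursion on length, define
$$\begin{aligned}
\Sigma(x,x')&=1+\langle X(x),X(x')\rangle+\gamma\,Q(x^{-1},x'^{-1}),\qquad s(x)=\sqrt{\Sigma(x,x)},\\
P(x,x')&=\tfrac12\,s(x)s(x')\,\Gamma\Big(\frac{\Sigma(x,x')}{s(x)s(x')}\Big),\\
Q(x,x')&=\sum_{j,j'\ge0}\mathbb E_\alpha[w_j(\alpha)w_{j'}(\alpha)]\,P(x^{-j},x'^{-j'}).
\end{aligned}\tag{3}$$
We set $P=Q=0$ if either argument is empty. Both kernels are positive definite. The weights in the last line sum to one, so induction gives $|P|,|Q|\le3/2$ and $1\le s^2\le3$.

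**Theorem 4.** *Suppose that $\|F-g\|_\infty\le\epsilon$ and $\|g\|_Q\le R$. If $m>d$ and $m\ge960J^4n$, then*
$$\mathbb E\Big[\frac1n\sum_tL_{\mathcal D}(f_t)\,\Big|\,\mathcal E\Big]\le L_{\mathcal D}(F)+\epsilon+\frac{R^2+64J^2}{2\sqrt n}+CR\Big(\frac{J^5n}{m}+\frac{J\sqrt n}{m^{1/48}}\Big).$$

**Theorem 5.** *For every $F\in\mathcal F_T$ and $\epsilon\in(0,1/2]$ there is $g$ with $\|F-g\|_\infty\le\epsilon$ and $\|g\|_Q\le J^{C\log(1/\epsilon)}$.*

*Proof of Theorem 2.* Apply Theorem 5 at accuracy $\epsilon/2$, and then Theorem 4. If the constant in Theorem 2 is large, the term $(R^2+64J^2)/(2\sqrt n)$ is at most $\epsilon/4$. In particular $R,J\le n^{1/4}$, so the last term is at most $C/n\le\epsilon/4$. ∎

### 4.2 Forward Correlation

Theorem 4 needs the following estimate, in which $L$ does not appear.

**Theorem 6.** *At initialization, for $m>d$ and all $x,x'$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big|\tfrac1m\langle h(x),h(x')\rangle-Q(x,x')\Big|\Big]\le CJ^2m^{-1/24}.$$

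The usual Gram–Schmidt argument for tied weights pays for all $2L$ products with $\mathbf W$. We apply it to a Monte Carlo approximation of $h(x)$, whose number of products depends only on the accuracy.

### 4.3 Linear Response

At zero input the teacher stays at $0$. Let $Z=\partial_uV(0,0)$. The solution operator of (2) there is
$$\mathcal R=\sum_{t<L}(I+\Lambda Z)^t\Lambda\,S^t .$$

**Theorem 7.** *For every teacher in $\mathcal F_T$ there is a decomposition $\mathcal R=\sum_{N\ge0}\mathcal R_N$ such that, for all $\mathbb R^k$-valued $g$,*
$$\|\mathcal R_Ng\|_\infty\le CJe^{-cN}\|g\|_\infty,\qquad\|\mathcal R_Ng\|_Q\le C^{N+1}J^2\|g\|_P .$$

### 4.4 Sketch Proof of Theorem 5

Expand the teacher in powers of its input. This is its Volterra series, and it may diverge on $\mathcal X$. Bounded gain still allows analytic continuation along the segment from $0$ to $x$. Hence a reweighted sum of the first $O(\log(1/\epsilon))$ terms has error $\epsilon$.

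The term of degree $t$ is a sum over trees with $O(t)$ vertices. Each vertex applies a multilinear map and then $\mathcal R$. In the student, the ReLU supplies the multilinear map and the leaky units supply $\mathcal R$. The total cost is $J^{O(t)}$.

## 5 Discussion

The bounds in [1, 26] resolve each of the $L$ positions separately. That is natural for their targets, which may use a different function at each position. A teacher of bounded gain applies one rule at all times, and its linear response treats the distant past coarsely. Only about $\log T$ time scales have to be distinguished. The two concept classes are incomparable.

Our student differs from the one in [26]. It has leaky units and a smaller recurrent variance, and its readout is trained from zero. As in that work, the hidden weights stay near their initial values.

The constant $C$ is large, because the continuation step loses an exponential factor in the gain. ReLU teachers are not analytic and are not covered. Weakly damped fast oscillations have large gain and are not covered either.

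## 6 Related Work

**Learning recurrent models.** The closest works are [1] and [26]. Cayci and Eryilmaz [5] give nonasymptotic bounds for targets described through the recurrent tangent kernel. Oymak [21] and Sattar and Oymak [22] learn nonlinear state equations from observed states. Fermanian et al. [10] embed residual RNNs of step $1/L$ in a signature kernel space, under a smallness condition on the weights.

Volterra approximation of fading-memory systems goes back to Boyd and Chua [4]. The cost of long memory in linear RNNs is studied in [18]. Theorem 2 can be viewed as a nonlinear counterpart of spectral filtering [14]. Leaky units and random time scales are established design choices [12, 15, 24].

**Kernel methods for neural networks.** Improper learning through kernels was developed in [11, 23, 28]. For deep networks those bounds are at least doubly exponential in depth. Truncating a stable RNN [20] leaves depth of order $\log(1/\epsilon)$, so they do not give a polynomial bound. Training from a zero readout follows Daniely [7]. The use of spectral norms with coordinatewise products is related to [25].

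**Tools.** Summing a Taylor series through a conformal map is classical, and underlies Barvinok's interpolation method [2]. Gaussian conditioning for tied weights is used in [26, 27]. Lemma 11 is a multilevel Picard scheme in the sense of [8]. Appendix F uses a resolvent contour familiar from the theory of Ritt operators [19]. The graded norm of Appendix G is a real interpolation norm [16]. The counting argument in Appendix H is from [3, 17]; see [9] for gradient methods in the SQ model.

## 7 Conclusion and Future Work

An RNN trained by SGD learns every analytic RNN of bounded size, norm and gain. At fixed accuracy, the number of samples is polylogarithmic in the teacher's memory, and the exponent matches an SQ lower bound. Two problems remain open: the best dependence on the gain, and whether feature learning in the recurrent weights can improve it.

---

# Supplementary Materials

## A Flowchart of the Proofs

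- Lemmas 8, 9, 11 ⟹ Theorem 6 ⟹ Theorem 4.
- Lemma 10 ⟹ Theorem 7.
- Theorem 7 and Lemmas 10, 12, 13, 14 ⟹ Theorem 5.
- Theorems 4 and 5 ⟹ Theorem 2.

Theorem 3 is proved separately in Appendix H.

## B A Probability Lemma

Write $\Psi(v,v')=\mathbb E\,\phi(g^Tv)\phi(g^Tv')$, where $g$ is a standard Gaussian vector.

**Lemma 8.** *Let $2\le M\le m$. Suppose that each of $v_1,\dots,v_M$ is a function of the rates, of auxiliary independent randomness, and of the products of $\mathbf G$ with the preceding vectors. Suppose also that $\|v_{M-1}\|_2,\|v_M\|_2\le2$. Then, for every measurable $\chi:[1/T,1]\to[0,1]$,*
$$\mathbb E\Big|\frac1m\sum_i\chi(\alpha_i)\,\phi(\mathbf Gv_{M-1})_i\,\phi(\mathbf Gv_M)_i-\mathbb E_\alpha[\chi]\,\Psi(v_{M-1},v_M)\Big|\le CMm^{-1/3}.$$

*Proof.* Apply Gram–Schmidt to the $v_t$. When $v_t$ lies in the current span, add a new orthogonal unit vector by a fixed rule. This gives orthonormal vectors $o_1,\dots,o_M$.

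Given the rates and the auxiliary randomness, $o_t$ is determined by $\mathbf Go_1,\dots,\mathbf Go_{t-1}$. By rotation invariance, $\hat{\mathbf G}=[\mathbf Go_1,\dots,\mathbf Go_M]$ is standard Gaussian and independent of the rates. Also $\mathbf Gv_t=\hat{\mathbf G}\hat v_t$, where the vectors $\hat v_t\in\mathbb R^M$ have the same inner products as the $v_t$.

It suffices to bound the expected supremum of the deviation over all $\hat v,\hat v'$ of norm at most 2. Let $g_{\max}$ be the largest row norm of $\hat{\mathbf G}$. Symmetrize, and write $4\phi\phi'=(\phi+\phi')^2-(\phi-\phi')^2$. The map $t\mapsto\chi(\alpha_i)t^2$ is $8g_{\max}$-Lipschitz on the relevant range, and $\phi$ is 1-Lipschitz. Two uses of the Rademacher contraction inequality give the bound
$$C\,\mathbb E[g_{\max}^2]/\sqrt m\le C(M+\log m)/\sqrt m.\qquad∎$$

## C Technical Lemmas for RNN

For $x\neq\emptyset$, let $r(x)=\phi(\mathbf Wh(x^{-1})+\mathbf AX(x)+\mathbf c)$. Then
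$$h(x)=\sum_{j\ge0}D_j\,r(x^{-j}),\qquad D_j=\mathrm{diag}(w_j(\alpha_i)).\tag{4}$$
Put $\bar w_j=\max_{1/T\le\alpha\le1}w_j(\alpha)$. We always have $\bar w_j\le1/(j+1)$, and $\bar w_j=w_j(1/T)$ when $j+1\ge T$. Therefore
$$\sum_j\|D_j\|_2\le\sum_j\bar w_j\le J.\tag{5}$$

**Lemma 9.** *Let $\theta=[\mathbf W,\mathbf A,\mathbf c]$, with initial value $\theta_0$. On $\mathcal E$, in the ball $\|\theta-\theta_0\|_F\le1/(10J)$, we have $\|h(x)\|_2\le8J\sqrt m$ for all $x$. In this ball $h(x)$ is $12J^2\sqrt m$-Lipschitz in $\theta$, and the Jacobian used by backpropagation obeys the same bound.*

*Proof.* On $\mathcal E$ the initial $\mathbf W$ has norm at most $1/(10J)$. In the ball, $\|\mathbf W\|_2\le1/(5J)$ and $\|\mathbf AX+\mathbf c\|_2\le6\sqrt m$. Induction on length, using (4) and (5), gives $\|r\|_2\le8\sqrt m$ and $\|h\|_2\le8J\sqrt m$.

For $\theta,\theta'$ in the ball, let $\Delta$ be the largest distance between the two states over the prefixes of $x$. Since $\|(h,X,1)\|_2\le9J\sqrt m$,
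$$\Delta\le J\Big(\frac{\Delta}{5J}+9J\sqrt m\,\|\theta-\theta'\|_F\Big).$$
This gives the Lipschitz bound. The linearized recursion satisfies the same inequality, because $\phi'\in[0,1]$. ∎

We now turn to the teacher. Give $\mathbb R^k\times\mathbb R^d$ the norm $\|u\|+\|X\|_2$, and let $U$ be a vector-valued $j$-linear map on this space. Define $\|U\|_\otimes$ as the supremum of the operator norms of
$$\xi_1\otimes\dots\otimes\xi_j\longmapsto U[\Pi_1\xi_1,\dots,\Pi_j\xi_j]$$
on the Hilbert tensor power $\mathsf H^{\otimes j}$. The supremum is over Hilbert spaces $\mathsf H$ and linear maps $\Pi_i:\mathsf H\to\mathbb R^k\times\mathbb R^d$ of norm at most one. Taking $\mathsf H=\mathbb R$ shows that $\|U\|_\otimes$ dominates the usual multilinear norm.

**Lemma 10.** *Let $V$ be a cell of size $D$ and norm $B$.*

*(a) Let $y=(u,X)$ be real, with $\|u\|\le\kappa$ and $\|X\|_2\le1$. Then $V$ is holomorphic on the complex ball of radius $1/C$ around $y$. Moreover $\|\partial V(y)\|\le C$, and $\|V(y+e)-V(y)-\partial V(y)e\|\le C\|e\|^2$ on that ball.*

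*(b) Near $0$ we have $V(y)=\sum_{j\ge1}V_j[y,\dots,y]$, with $j$-linear maps satisfying $\|V_j\|_\otimes\le C^j$.*

*Proof.* (a) For $p\in\{2,\infty\}$ we have $|v_i|\le\|v\|$ and $\|v\odot v'\|\le\|v\|\|v'\|$. Each $\psi_i$ vanishes at $0$ and is uniformly Lipschitz on bounded convex parts of the strip. Induct over the operations. Every intermediate vector is real and has norm at most $C$ at $y$. For small $e$ it moves by at most $C\|e\|$, so its coordinates stay in the strip. Thus $V$ is holomorphic and bounded on a ball of constant radius. Cauchy's estimates on a smaller ball finish the proof.

(b) We first check that $\|U\odot U'\|_\otimes\le\|U\|_\otimes\|U'\|_\otimes$, where the two factors take separate arguments. Suppose the associated operators have rows $t_i$ and $t_i'$. The operator for the product has rows $t_i\otimes t_i'$. For $p=\infty$, its norm is the largest row norm. For $p=2$, it consists of some of the rows of the tensor product of the two operators. The inequality holds in both cases.

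The Taylor coefficients of each $\psi_i$ have modulus at most $eB$. Hence $\sum_j\|V_j\|_\otimes z^j$ is dominated, coefficient by coefficient, by a series built from $z$ and $Bz$ in at most $D$ steps. The steps are $(f,g)\mapsto B(f+g)$, $(f,g)\mapsto fg$ and $f\mapsto eBf/(1-f)$. There are finitely many such series. Each vanishes at $0$ and has positive radius of convergence. ∎

## D Generalization: Proof of Theorem 4

Work on $\mathcal E$. Put $\eta=n^{-1/2}$ and $a_t=\sqrt m\,\mathbf a_t$. Let $\varphi_t=h(x_t)/\sqrt m$ at the current weights, and let $\varphi_t^0$ be the same vector at the initial weights. Then
$$f_t(x_t)=\langle a_t,\varphi_t\rangle,\qquad a_{t+1}=a_t-\eta\,\ell_t'\,\varphi_t,\qquad|\ell_t'|\le1 .$$

**The hidden weights move little.** While $\theta$ is in the ball of Lemma 9, we have $\|\varphi_t\|_2\le8J$ and $\|a_t\|_2\le8J\sqrt n$. One step moves $\theta$ by at most $(\eta/m)\cdot12J^2\|a_t\|_2$. The total is at most $96J^3n/m\le1/(10J)$, so by induction $\theta$ never leaves the ball. It follows that $\|\varphi_t-\varphi_t^0\|_2\le CJ^5n/m$.

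**A good readout exists.** Let $Y$ have rows $\varphi_t^0$. Let $\zeta$ be the operator norm of $YY^T-(Q(x_t,x_{t'}))_{t,t'}$. The sample is independent of the initialization, so Theorem 6 gives $\mathbb E[\zeta\mid\mathcal E]\le Cn^2J^2m^{-1/24}$.

Apply Proposition 2.2 to $[Y,\sqrt\zeta I]$. We obtain $a^*$ with $\|a^*\|_2\le R$ and
$$\frac1n\sum_t|\langle a^*,\varphi_t^0\rangle-g(x_t)|\le R\sqrt{\zeta/n}.$$

**Regret.** Expand $\|a_{t+1}-a^*\|_2^2$, sum over $t$, and use convexity of the loss. For every realization,
$$\sum_t\ell(\langle a_t,\varphi_t\rangle,y_t)\le\sum_t\ell(\langle a^*,\varphi_t\rangle,y_t)+\frac{R^2}{2\eta}+32\eta nJ^2 .$$
The loss is 1-Lipschitz, so
$$\frac1n\sum_t\ell(f_t(x_t),y_t)\le\frac1n\sum_t\ell(F(x_t),y_t)+\epsilon+\frac{R^2+64J^2}{2\sqrt n}+\frac{CRJ^5n}m+R\sqrt{\frac\zeta n}.$$
Take expectations given $\mathcal E$. The network $f_t$ is independent of $(x_t,y_t)$, and Jensen's inequality bounds the last term. ∎

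## E Forward Correlation: Proof of Theorem 6

All weights here are the initial ones. Put $H=8J\sqrt m$.

**Lemma 11.** *For each $t\ge0$ and each $x$, a randomized procedure computes a vector $Y_t(x)$ from the rates and at most $100^t$ adaptively chosen products $\mathbf Gv$. On $\mathcal E$, its root mean square distance from $h(x)$, over the procedure's own randomness, is at most $2^{-t}H$.*

*Proof.* Let $\bar w=\sum_j\bar w_j$, and draw a lag $j$ with probability $\bar w_j/\bar w$. Define
$$\mathcal G_{x,j}(y)=\frac{\bar w}{\bar w_j}\,D_j\,\phi\big(\mathbf Wy+\mathbf AX(x^{-j})+\mathbf c\big),$$
with $\mathcal G_{x,j}=0$ if $x^{-j}=\emptyset$. One evaluation uses at most one product with $\mathbf G$. By (4),
$$h(x)=\mathbb E_j\,\mathcal G_{x,j}(h(x^{-j-1})).$$
On $\mathcal E$, (5) shows that $\mathcal G_{x,j}$ is $\frac1{10}$-Lipschitz and that $\|\mathcal G_{x,j}(0)\|_2\le H$.

Set $Y_0=0$. Let $Y_t(x)$ be the sum, over $0\le i<t$, of an average of $16^{t-i}$ independent copies of
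$$\mathcal G_{x,j}(Y_i(x^{-j-1}))-\mathbf 1_{i>0}\,\mathcal G_{x,j}(Y_{i-1}(x^{-j-1})).$$
Each copy uses a fresh lag and fresh recursive calls. The means telescope to $\mathbb E\,\mathcal G_{x,j}(Y_{t-1}(x^{-j-1}))$.

Let $\varepsilon_t$ be the supremum over $x$ of the root mean square error. Then $\varepsilon_0\le H$. Adding the bias and the standard deviations gives
$$\varepsilon_t\le\frac{\varepsilon_{t-1}}{10}+4^{-t}H+\sum_{i=1}^{t-1}4^{-(t-i)}\,\frac{\varepsilon_i+\varepsilon_{i-1}}{10}.$$
By induction, the right side is at most $(0.2+0.5+0.3)\,2^{-t}H$. Also by induction, the number of products is at most $\sum_{i<t}16^{t-i}\cdot4\cdot100^i\le100^t$. ∎

*Proof of Theorem 6.* By Lemma 9 the claim is trivial for bounded $m$, so let $m$ be large. For $x\neq\emptyset$ we have $r(x)=\phi(\mathbf Gv(x))$, where
$$v(x)=\big(\sqrt{\gamma/m}\,h(x^{-1}),\,X(x),\,1\big).$$
On $\mathcal E$, $1\le\|v(x)\|_2^2\le3$.

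Fix nonempty $x,x'$. In $v(x)$, replace $h(x^{-1})$ by the projection of $Y_t(x^{-1})$ onto the ball of radius $H$. Do the same for $x'$. The new vectors have norm at most 2. On $\mathcal E$ they are within $2^{-t}$ of the old ones in root mean square.

Apply Lemma 8 with these two vectors last, so that $M\le2\cdot100^t+2$. Then change the vectors back, using $\|\mathbf G\|_2\le4\sqrt m$ and the Lipschitz continuity of $\Psi$ on bounded sets. This gives
$$\mathbb E\,\mathbf 1_{\mathcal E}\Big|\frac1m\sum_i\chi(\alpha_i)r_i(x)r_i(x')-\mathbb E_\alpha[\chi]\,\Psi(v(x),v(x'))\Big|\le C\big(2^{-t}+100^tm^{-1/3}\big).\tag{6}$$
Choose $t$ with $200^t\le m^{1/3}<200^{t+1}$. The right side is then at most $Cm^{-1/24}$.

Let $\Delta<\infty$ be the supremum over $x,x'$ of the expectation in Theorem 6. The function $(a,b)\mapsto a\Gamma(b/a)$ has both partial derivatives in $[0,1]$ on the convex cone $|b|\le a$. The partial derivatives of $\sqrt{ab}$ are at most one on $[1,3]^2$. Comparing the Gram matrix of $v(x),v(x')$ with (3), we get
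$$\mathbb E\,\mathbf 1_{\mathcal E}\,|\Psi(v(x),v(x'))-P(x,x')|\le\tfrac32\gamma\Delta.$$

Now expand $\langle h(x),h(x')\rangle$ by (4). Apply (6) to each pair of lags, with $\chi=w_jw_{j'}/(\bar w_j\bar w_{j'})$. By (5), and because the weights in (3) sum to one,
$$\Delta\le CJ^2m^{-1/24}+\tfrac32\gamma\Delta.$$
Since $\gamma<1/3$, the theorem follows. ∎

## F Linear Response: Proof of Theorem 7

Let $M=I+Z\Lambda$, so that $\mathcal R=\sum_{t<L}\Lambda M^tS^t$. By Lemma 10, $\|Z\|\le C$. Put $\tau=\max(1,\|\Lambda^{-1}\|)$. For complex $\beta$, let $U_\beta=(I-(1-\beta)S)^{-1}$, so that $\Phi_\alpha=\alpha U_\alpha$. Norms of filters are taken with respect to $\|\cdot\|_\infty$.

**Step 1: a contour.** Apply (2) at zero input, treating real and imaginary parts separately. This gives $\|\sum_{t<L}a_t\Lambda M^t\|\le2\kappa$ for all complex $a_t$ with $|a_t|\le1$.

Since $M^L=I+Z\sum_{t<L}\Lambda M^t$, we have $\|M^L\|\le K$ for a constant $K\ge1$. Let $\rho_0=(2K)^{1/L}\le1+2K/L$. For $|\lambda|\ge\rho_0$, the resolvent
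$$H_\lambda=(\lambda-M)^{-1}=\Big(\sum_{t<L}\lambda^{-t-1}M^t\Big)(I-\lambda^{-L}M^L)^{-1}$$
exists, and $\|\Lambda H_\lambda\|\le4\kappa$. Consequently $\|H_\lambda\|\le4\kappa\tau$. The identity $(\lambda-1)H_\lambda=I+Z\Lambda H_\lambda$ also gives $\|H_\lambda\|\le C/|\lambda-1|$.

For $\theta\in[-\pi,\pi]$, put $\nu=\nu(\theta)=\max(|e^{i\theta}-1|,1/\tau)\le2$. By the last two bounds there is a constant $\delta\in(0,1/4]$ with $\|H_{\rho_0e^{i\theta}}\|\le1/(2\delta\nu)$. A Neumann series shows that $H_\lambda$ exists within distance $\delta\nu$ of $\rho_0e^{i\theta}$, and that $\|\Lambda H_\lambda\|\le8\kappa$ there.

So the curve $\lambda(\theta)=(\rho_0-\delta\nu(\theta))e^{i\theta}$ encloses the spectrum of $M$. It satisfies $|d\lambda|\le C\,d\theta$. Cauchy's formula gives
$$\mathcal R=\frac1{2\pi i}\oint\Lambda H_\lambda\,U_{1-\lambda}\,d\lambda.\tag{7}$$

**Step 2: interpolation by real rates.** Fix $\theta$ and let $\beta=1-\lambda(\theta)$. Let $\mathsf l_1,\dots,\mathsf l_N$ be the Lagrange polynomials of distinct nodes $\alpha_1,\dots,\alpha_N$. The divided-difference formula for the interpolation error, applied to $\alpha\mapsto(I-S+\alpha S)^{-1}$, reads
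$$U_\beta-\sum_i\mathsf l_i(\beta)U_{\alpha_i}=U_\beta\prod_{i=1}^N\big((\alpha_i-\beta)\,S\,U_{\alpha_i}\big).\tag{8}$$

Put $\bar\nu=\max(|\theta|,1/T)$. We claim there is an interval $I_\theta\subset[1/T,1]$ such that

1. $|I_\theta|\ge c\bar\nu$, and $|\beta-\alpha|\le C|I_\theta|$ for all $\alpha\in I_\theta$;
2. for any nodes in $I_\theta$, the operator (8) has norm at most $Ce^{-cN}/\bar\nu$.

*Case $\delta\nu\ge4K/L$.* Here $\nu\ge1/\min(L,\tau)\ge1/T$, so $\nu\ge c\bar\nu$. Also $1-\delta\nu\le|\lambda|\le1-\delta\nu/2$. It follows that
$$|\beta|\le2\nu,\qquad\mathrm{Re}\,\beta\ge\delta\nu/2,\qquad\|U_\beta\|\le2/(\delta\nu).$$
If $\nu\le\delta/16$, take $I_\theta=[8\nu/\delta,16\nu/\delta]$. For $\alpha\in I_\theta$,
$$\Big|1-\frac\beta\alpha\Big|^2=1-\frac{2\alpha\,\mathrm{Re}\,\beta-|\beta|^2}{\alpha^2}\le1-\frac{\delta^2}{64}.$$
If $\nu>\delta/16$, then $|\lambda|\le1-\delta^2/32$. Take $I_\theta=[1-\delta^2/128,1]$. For $\alpha\in I_\theta$,
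$$\Big|1-\frac\beta\alpha\Big|\le\frac{|\lambda|+1-\alpha}{\alpha}\le1-\frac{\delta^2}{64}.$$
Both choices satisfy property 1. Property 2 follows because $\|U_\alpha\|\le1/\alpha$.

*Case $\delta\nu<4K/L$.* Here $|\theta|$, $|\beta|$ and $1/\tau$ are at most $C/L$, and $\|U_\beta\|\le2KL$. Put $T'=\max(2,\min(L,\tau))$. Then $cL\le T'\le\min(2L,T)$, and $L\le C/\bar\nu$.

Take $I_\theta=[1/T',2/T']$. It satisfies property 1, and $|\alpha_i-\beta|\le C/L$. The coefficients of $\prod_iSU_{\alpha_i}$ are nonnegative and dominated by those of $S^N(I-S)^{-N}$. The latter sum to $\binom{L-1}N$ over lags below $L$. So (8) has norm at most $2KL\cdot C^N/N!$, which gives property 2.

**Step 3: averaging.** Write $I_\theta=[a,a+|I_\theta|]$. For $t\in[0,1]$, use the nodes $\alpha_i=a+(i-1+t)|I_\theta|/N$. By property 1,
$$|\mathsf l_i(\beta)|\le\frac{(CN)^{N-1}}{(i-1)!\,(N-i)!}\le C^N .$$
Average (8) over $t$. Then $U_\beta$ is within $Ce^{-cN}/\bar\nu$ of $\int_{I_\theta}k_\theta(\alpha)U_\alpha\,d\alpha$, for a function with $|k_\theta|\le C^N/\bar\nu$. The rates have density $1/(\alpha\log T)$. So this integral equals $(\log T)\,\mathbb E_\alpha[k_\theta(\alpha)\Phi_\alpha]$, with $k_\theta=0$ outside $I_\theta$.

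Substitute this in (7) and take real parts. Since $\int d\theta/\bar\nu\le CJ$, we obtain real matrices $\mu_N(\alpha)$ with
$$\sup_\alpha\|\mu_N(\alpha)\|\le C^NJ^2,\qquad\big\|\mathcal R-\mathbb E_\alpha[\mu_N(\alpha)\Phi_\alpha]\big\|\le CJe^{-cN}.$$
This also holds for $N=0$ with $\mu_0=0$, because $\|\mathcal R\|\le\kappa$. Define $\mathcal R_N=\mathbb E_\alpha[(\mu_{N+1}-\mu_N)\Phi_\alpha]$. The first bound of the theorem follows.

For the second, let $\mathsf p(x)\in\mathcal H_P$ be the feature map of $P$. By (3), the function $\alpha\mapsto(\Phi_\alpha\mathsf p)(x)$, viewed in $L^2(\alpha;\mathcal H_P)$, is a feature vector for $Q$. For a bounded matrix function $\mu$, the function $\langle b,\mathbb E_\alpha[\mu\Phi_\alpha]g\rangle$ is represented in this space by $\alpha\mapsto\langle\mu(\alpha)^Tb,g\rangle$. Therefore
$$\|\mathbb E_\alpha[\mu\Phi_\alpha]g\|_Q\le\sup_\alpha\|\mu(\alpha)\|\,\|g\|_P.\qquad∎$$

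## G Complexity of Functions: Proof of Theorem 5

Write $u(x)$ for the teacher's final state, and $zx$ for the sequence with all tokens multiplied by $z$. Define the Volterra terms by $u(zx)=\sum_{t\ge1}z^tu^{(t)}(x)$ near $z=0$.

**Lemma 12.** *For every $N$ there are real numbers $c_{N,t}$, with $|c_{N,t}|\le C2^t$, such that*
$$\Big\|F-\sum_{t=1}^Nc_{N,t}\langle b,u^{(t)}\rangle\Big\|_\infty\le Ce^{-cN}.$$

*Proof.* Fix $x$, a point $z_1\in[0,1]$, and a complex $z$ with $|z-z_1|<\eta^2$. Here $\eta<1$ is a small constant. Let $e_l$ be the difference between the states on $zx$ and on $z_1x\in\mathcal X$.

Suppose that $\|e_j\|\le\eta$ for all $j<l$. By Lemma 10(a), the vectors $e_1,\dots,e_l$ satisfy (2) along $z_1x$, with complex disturbances of norm at most $C\eta^2$. Hence $\|e_l\|\le2\kappa C\eta^2\le\eta$ if $\eta$ is small enough.

By induction, $z\mapsto F(zx)$ is holomorphic and bounded by $B(\kappa+1)$ on
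$$O=\{z:\mathrm{dist}(z,[0,1])<\eta^2\}.$$

Let $\varrho$ be the conformal map from the unit disc onto $O$ with $\varrho(0)=0$ and $\varrho'(0)>0$. By symmetry its Taylor coefficients are real, and $\varrho(z_0)=1$ for some $z_0\in(0,1)$ that depends only on $\eta$.

Take the degree-$N$ Taylor polynomial of $z\mapsto F(\varrho(z)x)$ and evaluate it at $z_0$. By Cauchy's estimates, it differs from $F(x)$ by at most $B(\kappa+1)z_0^{N+1}/(1-z_0)$. It has the stated form, where $c_{N,t}$ is the degree-$N$ Taylor polynomial of $\varrho^t$ evaluated at $z_0$. Since $|\varrho|\le2$, we have $|c_{N,t}|\le2^t/(1-z_0)$. ∎

The kernel $P$ carries the input-dependent scale $s(x)$, which the next lemma removes. Let $\mathsf q(x)\in\mathcal H_Q$ be the feature map of $Q$, and put
$$\xi(x)=(\mathsf q(x^{-1}),X(x))\in\mathsf H=\mathcal H_Q\oplus\mathbb R^d .$$

**Lemma 13.** *Let $j\ge1$ and $g(x)=\Pi\,\xi(x)^{\otimes j}$, where $\Pi:\mathsf H^{\otimes j}\to\mathbb R^k$ is bounded and linear. Then $g=\sum_{a\ge0}g_a$ with*
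$$\|g_a\|_\infty\le5^j(5/6)^a\|g\|_\infty,\qquad\|g_a\|_P\le C^{j+a}J^j\|\Pi\|.$$

*Proof.* On nonempty sequences, $\Sigma=1+\gamma\langle\xi,\xi'\rangle+(1-\gamma)\langle X,X'\rangle$. So $\Sigma^{2i}\succeq\gamma^j\langle\xi,\xi'\rangle^j$ for every $i\ge j$. The Taylor series of $\Gamma$ gives
$$P\succeq\frac{\gamma^j}{16\pi i^3}\,(ss')^{1-2i}\langle\xi,\xi'\rangle^j.$$
By Proposition 2.1, $\|s^{1-2i}g\|_P\le C^iJ^j\|\Pi\|$.

Write $(1-z)^{-(j-1/2)}=\sum_ab_az^a$. The $b_a$ are nonnegative, and evaluating at $z=4/5$ shows that $b_a\le5^j(5/4)^a$. Put
$$g_a=b_a\,s^{1-2j}(1-s^{-2})^a\,g .$$
Since $0\le1-s^{-2}\le2/3$, these functions sum to $g$ and satisfy the first bound. For the second, expand $(1-s^{-2})^a$ and use the estimate above with $j\le i\le j+a$. ∎

We now combine the two norms. Fix constants $\vartheta<1<\Theta$, chosen in the next proof. Define
$$|||f|||=\inf\sum_i\max\big(\vartheta^{-r_i}\|f_i\|_\infty,\ \Theta^{-r_i}\|f_i\|_Q\big).$$
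The infimum is over countable decompositions $f=\sum_if_i$ with integer *grades* $r_i\ge0$. This quantity is countably subadditive. Keeping the pieces of grade at most $r$ in a nearly optimal decomposition gives a function $g$ with
$$\|f-g\|_\infty\le2\vartheta^r|||f|||,\qquad\|g\|_Q\le2\Theta^r|||f|||.\tag{9}$$
For a pair $y=(Sf,tX)$ with $t\in\mathbb R$, put $|||y|||=|||f|||+|t|$.

**Lemma 14.** *For such pairs $y_1,\dots,y_j$ and every $j$-linear map $U$ into $\mathbb R^k$,*
$$|||\mathcal R\,U[y_1,\dots,y_j]|||\le J^{Cj}\,\|U\|_\otimes\prod_i|||y_i|||.$$

*Proof.* Normalize $\|U\|_\otimes=1$. Decompose each $y_i$ into graded pieces, giving $(0,tX)$ grade zero. By multilinearity and subadditivity, it suffices to treat one normalized piece of each. So we may assume
$$y_i=\Pi_i\xi,\qquad\|y_i\|_\infty\le\vartheta^{r_i},\qquad\|\Pi_i\|\le\Theta^{r_i}.$$
Put $r=\sum_ir_i$ and $g=U[y_1,\dots,y_j]$. By the definition of $\|U\|_\otimes$, we have $\|g\|_\infty\le\vartheta^r$ and $g=\Pi\xi^{\otimes j}$ with $\|\Pi\|\le\Theta^r$.

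Lemma 13 and Theorem 7 give $\mathcal Rg=\sum_{N,a}\mathcal R_Ng_a$, where
$$\begin{aligned}
\|\mathcal R_Ng_a\|_\infty&\le C_1J\,5^j\,e^{-c_1N}(5/6)^a\,\vartheta^r,\\
\|\mathcal R_Ng_a\|_Q&\le C_1^{\,j+1}J^{j+2}\,C_1^{N+a}\,\Theta^r.
\end{aligned}$$
The constants $C_1\geq1$ and $c_1>0$ do not depend on $\vartheta$ or $\Theta$. Choose $\vartheta\in(\max(5/6,e^{-c_1}),1)$ and $\Theta=2C_1$. Give $\mathcal R_Ng_a$ the grade $r+N+a$. The sum over $N$ and $a$ is then geometric, and it is at most $J^{Cj}$ because $J\ge3$. ∎

*Proof of Theorem 5.* Let $y^{(1)}=(Su^{(1)},X)$, and let $y^{(t)}=(Su^{(t)},0)$ for $t\ge2$. Compare powers of $z$ in (1) on the input $zx$. This gives $u^{(1)}=\mathcal R\,V_1[(0,X)]$ and
$$u^{(t)}=\sum_{j=2}^t\ \sum_{\substack{t_1+\dots+t_j=t\\ t_i\ge1}}\mathcal R\,V_j[y^{(t_1)},\dots,y^{(t_j)}]\qquad(t\ge2).$$
Put $a_t=|||y^{(t)}|||$. By Lemmas 10(b) and 14, there is $K=J^C$ with
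$$a_1\le K,\qquad a_t\le\sum_{j=2}^tK^j\sum_{t_1+\dots+t_j=t}a_{t_1}\cdots a_{t_j}.$$

Unrolling this recursion gives a sum over plane trees with $t$ leaves in which no vertex has exactly one child. Such a tree has at most $2t-2$ edges, so there are at most $16^t$ of them. Each contributes at most $K^{3t}$. Hence $a_t\le J^{Ct}$.

Choose $N=O(\log(1/\epsilon))$ so that the error in Lemma 12 is at most $\epsilon/2$. The function $f=\sum_{t\le N}c_{N,t}u^{(t)}$ satisfies $|||f|||\le J^{CN}$. Apply (9) with $r=O(\log(1/\epsilon)\log J)$, large enough that $2B\vartheta^r|||f|||\le\epsilon/2$. Then $\langle b,g\rangle$ is uniformly within $\epsilon$ of $F$, and
$$\|\langle b,g\rangle\|_Q\le2B\,\Theta^rJ^{CN}\le J^{C\log(1/\epsilon)}.\qquad∎$$

## H Lower Bound: Proof of Theorem 3

**One bit per time scale.** Let $q=\lfloor\log_{100}T\rfloor$, and draw $z$ uniformly from $\{\pm1\}^q$. For $i\le q$, set $X_{L-t}=z_i$ whenever $100^{i-1}\le t<100^i$. All other tokens are zero.

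The teacher has $q$ slow neurons. Neuron $i$ has rate $\lambda_i=10\cdot100^{-i}\ge1/T$ and is driven by $\tanh(X_l)$. At time $L-1$ their state is $\tanh(1)\,Mz$, for a nonnegative matrix $M$ with row sums at most one. Its diagonal entries are
$$M_{ii}=(1-\lambda_i)^{100^{i-1}-1}-(1-\lambda_i)^{100^i-1}\ge0.9-e^{-9.9}\ge0.89 .$$
By diagonal dominance, $\|M^{-1}\|\le1/0.78$ in the $\ell_\infty$ operator norm.

**A parity of the bits.** Let $j$ be the largest odd integer with $18^{-j}\ge2\epsilon$. For large $T$, the assumptions give $c\log(1/\epsilon)\le j\le\sqrt q$. Fix a set $I\subset[q]$ of size $j$.

For each $s\in\{\pm1\}^I$, add a neuron of rate one that reads the slow neurons through $M^{-1}$, so that its state at time $L$ is
$$\tanh\Big(\frac1{4j}\sum_{i\in I}s_iz_i\Big).$$
Its incoming weights have $\ell_1$ norm at most $1/(4\cdot0.78\cdot\tanh1)<1/2$. Give it readout weight $2^{-j}\prod_is_i$. The result is a teacher of the stated kind. Substituting $s_i\mapsto s_iz_i$ shows that its output is
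$$F_I(x)=a\prod_{i\in I}z_i,\qquad a=2^{-j}\sum_s\Big(\prod_is_i\Big)\tanh\Big(\frac1{4j}\sum_is_i\Big).$$

The number $a$ equals $j!\,(4j)^{-j}$ times the divided difference of $\tanh$ at the nodes $t_i=(2i-j)/(4j)$, $0\le i\le j$. We use the expansion
$$\tanh t=\sum_{r\ge1}\Big(\frac1{t-\mathrm i\,b_r}+\frac1{t+\mathrm i\,b_r}\Big),\qquad b_r=\pi\big(r-\tfrac12\big).$$
Since $j$ is odd, the nodes come in pairs $\pm t_i$. Each fraction therefore has divided difference $\pm\prod_{t_i>0}(t_i^2+b_r^2)^{-1}$, with a sign that depends only on $j$. Keeping only $r=1$,
$$|a|\ge2\,(4e)^{-j}\Big(\frac1{16}+\frac{\pi^2}4\Big)^{-(j+1)/2}\ge18^{-j}\ge2\epsilon .$$

**Counting.** On labels $y=\pm a$, any query can be written as $\psi_0(z)+(y/a)\psi_1(z)$ with $|\psi_1|\le1$. Answer it by $\mathbb E\psi_0$. By Parseval's identity, this answer is within tolerance for all but $\xi^{-2}$ sets $I$.

Suppose a hypothesis has absolute loss at most $\epsilon\le|a|/2$ against $F_I$. Divide it by $a$ and clip it to $[-1,1]$. The result has correlation at least $1/2$ with $\prod_{i\in I}z_i$. By Parseval's identity again, one hypothesis can do this for at most four sets $I$.

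For a uniformly random $I$, an algorithm with $N$ queries therefore succeeds with probability at most $(N\xi^{-2}+4)/\binom qj$. Finally, $\binom qj\ge(q/j)^j\ge q^{j/2}$. So success probability $1/2$ requires
$$N\xi^{-2}\ge\tfrac12q^{j/2}-4\ge(\log T)^{c\log(1/\epsilon)}.\qquad∎$$
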